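# A SHORT PROOF OF THE LASSO DOME TEST BASED ON ONE ARC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dome test of Xiang and Ramadge removes codewords from a lasso problem by checking two correlations against a pair of piecewise defined thresholds. Earlier derivations find the thresholds by solving a constrained optimization problem. We show that this step is unnecessary: a codeword has the same set of correlations with the dome as with a single circular arc in it, and that set is the image of an interval under the cosine. Both thresholds, their exactness, their breakpoints and their smoothness follow from this one identity.

***Index Terms*—** Lasso, Safe screening, Dome test.

## 1. INTRODUCTION

Given unit vectors $\mathbf{x},\mathbf{b}_1,\dots,\mathbf{b}_m\in\mathbb{R}^p$ and $\lambda>0$, let $\tilde{\mathbf{w}}$ be any solution of the lasso problem

$$\min_{\mathbf{w}\in\mathbb{R}^m}\quad \tfrac12\Big\|\mathbf{x}-\sum_{i=1}^m w_i\mathbf{b}_i\Big\|_2^2+\lambda\|\mathbf{w}\|_1. \tag{1}$$

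Safe screening, introduced in [2], certifies that $\tilde w_i=0$ before (1) is solved. The dome test of Xiang and Ramadge [1] does so by confining the dual solution to a dome, the intersection of a ball and a half space. Their main theorem [1, Theorem 1] gives this test in closed form.

The work in that theorem is to find the extreme values of a linear function on the dome. The derivation in [1] decides whether each extremum lies on the curved or the flat boundary, evaluates it there, and combines three cases. Its two lemmas are left to a technical report. Lagrange multipliers are used for this problem in [2] and in the survey [3, Lemma 3], to which later papers refer [4, 5]. The problem is known to reduce to two dimensions [3, 6]. The shortest complete derivation we know of is due to Herzet and Drémeau [7, Appendix A.2 and Lemma 2]. They slice the dome perpendicular to its axis, apply the Cauchy–Schwarz inequality on each slice, and maximize over the slices by calculus.

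Our proof keeps the slice bound of [7] and also uses angles, as Ram and Gray [8, Theorem 4.2] did to bound inner products over a cone by a truncated cosine. Neither ingredient is new. The simplification comes from identifying the whole set of values of the linear function, so that no optimizer on the dome has to be found.

We define the test and verify its safety in §2, prove the theorem in §3, and compare the proofs in §4. §5 concludes. No result from the references is assumed.

## 2. PRELIMINARIES

Put $\lambda_{\max}=\max_i|\mathbf{x}^T\mathbf{b}_i|$ and choose $\mathbf{b}_*\in\{\pm\mathbf{b}_i\}_{i=1}^m$ with $\mathbf{x}^T\mathbf{b}_*=\lambda_{\max}$. We take $0<\lambda\le\lambda_{\max}$, the range in which the following dome has a nonnegative radius:

$$\mathcal{G}=\{\boldsymbol\theta:\ \|\boldsymbol\theta-\mathbf{x}/\lambda\|_2\le 1/\lambda-1/\lambda_{\max},\ \ \mathbf{b}_*^T\boldsymbol\theta\le1\}. \tag{2}$$

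By definition, the *dome test* $T_{\mathcal G}$ rejects $\mathbf{b}_i$ when $|\boldsymbol\theta^T\mathbf{b}_i|<1$ for every $\boldsymbol\theta\in\mathcal G$.

Let $r=\sqrt{1/\lambda_{\max}^2-1}\,(\lambda_{\max}/\lambda-1)$, as in [1]. Setting $\kappa=1-\lambda/\lambda_{\max}\ge0$ and $\alpha=\arccos\lambda_{\max}$ gives

$$\kappa\cos\alpha=\lambda_{\max}-\lambda,\qquad \kappa\sin\alpha=\lambda r. \tag{3}$$

It is standard that a rejected codeword has zero weight. We include the argument for completeness. Write $\mathbf{y}=\sum_j\tilde w_j\mathbf{b}_j$ and $\tilde{\boldsymbol\theta}=(\mathbf{x}-\mathbf{y})/\lambda$. Optimality of (1) in each single variable $w_j$ says that

$$|\tilde{\boldsymbol\theta}^T\mathbf{b}_j|\le1,\qquad \tilde w_j\,\tilde{\boldsymbol\theta}^T\mathbf{b}_j=|\tilde w_j|. \tag{4}$$

Summing the equalities and using $\mathbf{x}^T\mathbf{y}\le\lambda_{\max}\|\tilde{\mathbf{w}}\|_1$, we get

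$$\|\mathbf{y}\|_2^2=\mathbf{x}^T\mathbf{y}-\lambda\|\tilde{\mathbf{w}}\|_1\le\kappa\,\mathbf{x}^T\mathbf{y}\le\kappa\|\mathbf{y}\|_2. \tag{5}$$

Thus $\|\tilde{\boldsymbol\theta}-\mathbf{x}/\lambda\|_2\le\kappa/\lambda$, which together with (4) gives $\tilde{\boldsymbol\theta}\in\mathcal G$. If $T_{\mathcal G}$ rejects $\mathbf{b}_i$, then $|\tilde{\boldsymbol\theta}^T\mathbf{b}_i|<1$, and (4) forces $\tilde w_i=0$. (For $\lambda>\lambda_{\max}$, the equality in (5) already forces $\tilde{\mathbf{w}}=\mathbf{0}$.)

## 3. THE DOME TEST

Substituting $\boldsymbol\theta=(\mathbf{x}-\kappa\mathbf{z})/\lambda$ in (2) and using (3) shows that

$$\mathcal G=\{(\mathbf{x}-\kappa\mathbf{z})/\lambda:\mathbf{z}\in\mathcal K\},\qquad \mathcal K=\{\mathbf{z}:\|\mathbf{z}\|_2\le1,\ \mathbf{b}_*^T\mathbf{z}\ge\cos\alpha\}. \tag{6}$$

This also holds for $\kappa=0$, when $\mathcal G=\{\mathbf{x}/\lambda\}$. The next lemma replaces $\mathcal K$ by one arc.

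**Lemma 1.** *If $\mathbf{b}$ is a unit vector at angle $\beta\in[0,\pi]$ from $\mathbf{b}_*$, then*

$$\{\mathbf{z}^T\mathbf{b}:\mathbf{z}\in\mathcal K\}=\{\cos\psi:\beta-\alpha\le\psi\le\beta+\alpha\}. \tag{7}$$

*Proof.* Write $\mathbf{b}=\cos\beta\,\mathbf{b}_*+\sin\beta\,\mathbf{e}$, where $\mathbf{e}$ is a unit vector orthogonal to $\mathbf{b}_*$ (or $\mathbf{e}=\mathbf{0}$ if $\mathbf{b}=\pm\mathbf{b}_*$). The points $\cos\phi\,\mathbf{b}_*+\sin\phi\,\mathbf{e}$ with $|\phi|\le\alpha$ lie in $\mathcal K$ and have correlation $\cos(\beta-\phi)$ with $\mathbf{b}$. So every value on the right of (7) is attained.

Conversely, let $\mathbf{z}\in\mathcal K$. Then $\mathbf{b}_*^T\mathbf{z}=\cos\phi$ for some $\phi\in[0,\alpha]$, and $|\mathbf{e}^T\mathbf{z}|\le\sin\phi$ because $\|\mathbf{z}\|_2\le1$. Hence $\mathbf{z}^T\mathbf{b}=\cos\beta\cos\phi+\sin\beta\,\mathbf{e}^T\mathbf{z}$ lies between $\cos(\beta+\phi)$ and $\cos(\beta-\phi)$. Both belong to the right side of (7), which is an interval. ∎

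We can now read off the theorem of [1].

**Theorem 1** (Xiang and Ramadge). *The test $T_{\mathcal G}$ rejects $\mathbf{b}_i$ if and only if*

$$Q_l(\mathbf{b}_*^T\mathbf{b}_i)<\mathbf{x}^T\mathbf{b}_i<Q_u(\mathbf{b}_*^T\mathbf{b}_i), \tag{8}$$

*and in that event $\tilde w_i=0$. Here, for $t\in[-1,1]$,*

$$Q_l(t)=\begin{cases}(\lambda_{\max}-\lambda)t-\lambda+\lambda r\sqrt{1-t^2}, & t\le\lambda_{\max};\\ -(\lambda-1+\lambda/\lambda_{\max}), & t>\lambda_{\max},\end{cases}$$

$$Q_u(t)=\begin{cases}\lambda-1+\lambda/\lambda_{\max}, & t<-\lambda_{\max};\\ (\lambda_{\max}-\lambda)t+\lambda-\lambda r\sqrt{1-t^2}, & t\ge-\lambda_{\max}.\end{cases}$$

*Both functions are $C^1$ on $(-1,1)$.*

*Proof.* Let $t=\mathbf{b}_*^T\mathbf{b}_i$ and $\beta=\arccos t$. By (6) and (7), $\mathbf{b}_i$ is rejected exactly when

$$|\mathbf{x}^T\mathbf{b}_i-\kappa\cos\psi|<\lambda\quad\text{for all }\psi\in[\beta-\alpha,\beta+\alpha]. \tag{9}$$

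This interval is centered in $[0,\pi]$, so any part of it beyond $0$ or $\pi$ reflects back into it and adds no new values of the cosine. Since the cosine decreases on $[0,\pi]$, (9) is equivalent to

$$\kappa\cos\big(\max\{\beta-\alpha,0\}\big)-\lambda\ <\ \mathbf{x}^T\mathbf{b}_i\ <\ \kappa\cos\big(\min\{\beta+\alpha,\pi\}\big)+\lambda. \tag{10}$$

These two bounds are $Q_l(t)$ and $Q_u(t)$. Indeed, (3) gives

$$\kappa\cos(\beta\mp\alpha)=(\lambda_{\max}-\lambda)t\pm\lambda r\sqrt{1-t^2},$$

while the truncations take effect exactly for $t>\lambda_{\max}$ and $t<-\lambda_{\max}$, where they give the constants $\kappa-\lambda$ and $\lambda-\kappa$, respectively.

The cosine has zero slope at $0$ and $\pi$, so the bounds in (10) are $C^1$ in $\beta$, and hence in $t\in(-1,1)$. That rejection implies $\tilde w_i=0$ was shown in §2. ∎

The open interval is not a weakening of [1]. If $r>0$, then $Q_l$ has infinite slope at $-1$, $Q_u$ has infinite slope at $1$, and each is constant near the opposite endpoint. If $r=0$, both are affine.

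### 3.1. The proof applied to a general dome

The brevity of the proof does not depend on the special parameters of $\mathcal G$. Any nonempty intersection of a ball and a half space can be written as $\{\mathbf{c}-\rho\mathbf{z}:\|\mathbf{z}\|_2\le1,\ \mathbf{n}^T\mathbf{z}\ge\cos\alpha\}$ with $\rho\ge0$, $\|\mathbf{n}\|_2=1$ and $\alpha\in[0,\pi]$. Lemma 1 and the reflection step hold unchanged for all such $\alpha$. So if $\mathbf{b}\neq\mathbf{0}$ is at angle $\beta$ from $\mathbf{n}$, the largest value of $\boldsymbol\theta^T\mathbf{b}$ on this dome is

$$\mathbf{c}^T\mathbf{b}-\rho\|\mathbf{b}\|_2\cos\big(\min\{\beta+\alpha,\pi\}\big).$$

This is the general dome formula of [3, Lemma 3].

## 4. COMPARISON

Relative to [1], Lemma 1 replaces both lemmas of that paper and the three cases built on them. The center of the flat boundary and the locations of the optimizers are never computed. Relative to [2, 3], there are no multipliers to solve for, and no duality theorem is needed to show that the bounds are attained.

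The closest comparison is with [7]. After the slice bound, that derivation must still maximize $t\xi+\sqrt{1-t^2}\sqrt{1-\xi^2}$ over the slice height $\xi$. A separate lemma does this by proving concavity from the second derivative, treating $t=1$ and $t=-1$ on their own, finding the stationary point, and applying constrained optimality conditions. Here all of those steps are replaced by the two sentences between (9) and (10). To reach Theorem 1 from the formula in [7], one must also apply it to $-\mathbf{b}_i$ and match one-sided derivatives at the breakpoints. In (10) both thresholds appear together, and their smoothness needs no computation.

The cone bound of [8] contains the same truncated cosine as the left side of (10). It is a one-sided estimate for unit vectors, proved in two cases from the triangle inequality for angles. Lemma 1 is an equality for the solid dome and does not assume that inequality.

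## 5. CONCLUSION

The dome test is the single condition (9), imposed along an arc of half-angle $\arccos\lambda_{\max}$. Its thresholds become constant when the arc passes through $\mathbf{b}_i$ or $-\mathbf{b}_i$, and their pieces join smoothly because the cosine is stationary there. This gives a self-contained proof of the full theorem of [1], including the degenerate cases $\lambda=\lambda_{\max}$, $\lambda_{\max}=1$ and $\mathbf{b}_i=\pm\mathbf{b}_*$.
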